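# The Price of an Online Burn-in for the Linear Logistic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-design confidence bound of Jun et al. (2021) for the linear logistic model holds only after a burn-in. Their burn-in can be exponentially long in the largest absolute logit $S$, even when an oracle that knows the parameter needs only about $S^2$ samples. They ask for online procedures that adapt to the parameter. We determine how far this is possible in every fixed dimension $d$. For $d\ge4$, we construct instances with oracle cost $O(N)$ on which every adaptive procedure needs order $N S^{(d-4)/2}(1+\log N/\sqrt S)$ samples. The same lower bound holds for pure exploration. We then give a procedure that attains this rate up to powers of $\log S$ on every finite arm set, without knowing $S$ or $N$. For $d\le3$ it matches the oracle up to such powers. The optimal competitive ratio is therefore $\tilde\Theta(S^{\max\{d-3,0\}/2})$.

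## 1. Introduction

In a logistic bandit, a learner repeatedly picks an arm $x$ from a finite set $\mathcal X\subset\mathbb R^d$ and observes $y\sim\mathsf{Bernoulli}(\mu(x^\top\theta^*))$, where $\mu(z)=(1+e^{-z})^{-1}$. The information in a pull is proportional to its variance $\dot\mu(x^\top\theta^*)$, which decays exponentially in $|x^\top\theta^*|$. To choose informative arms, the learner must already know something about $\theta^*$.

This circularity appears in the confidence bound of Jun et al. (2021). Let $H_t(\theta)=\sum_{s\le t}\dot\mu(x_s^\top\theta)x_sx_s^\top$. Their bound requires the *burn-in condition*
$$\xi_t^2:=\max_{s\le t}\|x_s\|^2_{H_t(\theta^*)^{-1}}\le1/\gamma, \tag{1}$$
where $\gamma$ is $d$ plus a logarithmic term exceeding $\log(1/\delta)$. Their algorithm RAGE-GLM meets (1) by planning for the smallest variance $\kappa_0=\min_x\dot\mu(x^\top\theta^*)$. This takes order $\kappa_0^{-1}\asymp e^{S}$ samples, where $S$ is the largest absolute logit. An oracle that knows $\theta^*$ would pay only the value $g^*$ of the locally optimal design, which can be as small as order $S^2$. Jun et al. leave it open to find online procedures that adapt to $\theta^*$, and Mason et al. (2022) take a first step.

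We determine how close any such procedure can come to the oracle. The answer is the factor $R(S,g^*)$, where
$$R(S,N):=\begin{cases}1,& d\le3,\\[2pt] S^{(d-4)/2}\Big(1+\dfrac{\log N}{\sqrt S}\Big),& d\ge4.\end{cases}$$
Our contributions are the following.

**A lower bound for every online burn-in.** In Section 3 we construct instances with oracle cost $O(N)$ on which any adaptive procedure needs order $NR(S,N)\log(1/\delta)$ samples. The bound applies to satisfying (1), to estimating the logits within a constant, and to identifying the best arm. In particular, an oracle cost of $O(S^2)$ can coexist with an online cost of $\Omega(S^{d/2})$.

**A matching procedure for all arm sets.** In Section 4 we give a procedure whose cost is $g^*R(S,g^*)\log(1/\delta)$ up to powers of $\log S$. The bound does not depend on the number of arms, and the procedure needs no bound on $\|\theta^*\|$.

**The price of adaptation.** Together, these results give the optimal overhead over the oracle, up to powers of $\log S$:

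| Oracle cost | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $\log g^*\le\sqrt S$, for example $g^*$ polynomial in $S$ | $1$ | $1$ | $S^{(d-4)/2}$ |
| $\log g^*\asymp S$, the worst case | $1$ | $\sqrt S$ | $S^{(d-3)/2}$ |

## 2. The Oracle Burn-in

**Notation.** The dimension is fixed throughout. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide constants that depend only on $d$, and a tilde also hides powers of $\log S$. We write $\mathbb B$ for the closed Euclidean unit ball. The arm set $\mathcal X$ is finite and spans $\mathbb R^d$. Define
$$\|v\|_{\mathcal X}=\max_{x\in\mathcal X}|x^\top v|,\qquad S(\theta)=\max\{2,\|\theta\|_{\mathcal X}\}.$$
For a probability distribution $\lambda$ on $\mathcal X$, let $H(\lambda,\theta)=\sum_x\lambda_x\dot\mu(x^\top\theta)xx^\top$. The *oracle cost* is
$$g(\theta):=\min_\lambda\max_{x\in\mathcal X}\|x\|^2_{H(\lambda,\theta)^{-1}}=\min_\lambda\max_{v\ne0}\frac{\|v\|_{\mathcal X}^2}{v^\top H(\lambda,\theta)v}, \tag{2}$$
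and $g^*=g(\theta^*)$. We will often use
$$\tfrac14e^{-|z|}\le\dot\mu(z)\le e^{-|z|},\qquad \dot\mu(z')\le e^{|z-z'|}\dot\mu(z).$$

An *online burn-in* pulls arms adaptively, stops, and returns $\hat\theta$. It is *$\delta$-correct* if, for every $\theta^*$, the probability of returning an estimate with $\|\hat\theta-\theta^*\|_{\mathcal X}>1$ is at most $\delta$. This is the accuracy that Jun et al. (2021) and Mason et al. (2022) require of the burn-in phase. The following elementary facts show that $g^*$ is the natural benchmark.

**Proposition 1.**

1. *For every $\theta$, we have $S(\theta)^2\le g(\theta)\le4de^{S(\theta)}$.*
2. *Given $\hat\theta$ with $\|\hat\theta-\theta^*\|_{\mathcal X}\le1$, one can compute a fixed design of size at most $e^2\gamma g^*+O(1)$ that satisfies (1).*
3. *Let $\delta<1/16$. If a $\delta$-correct burn-in stops within $T$ pulls with probability at least $1-\delta$ under $\theta^*$, then $T\gtrsim g^*\log(1/\delta)$.*

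Complete proofs of all statements are in the appendix.

## 3. A Polynomial Overhead Is Necessary

**Theorem 1.** *Fix $d\ge4$. There is $c>0$, depending only on $d$, with the following property. For all $S\ge200$ and $S^2\le N\le e^{S/6}$, there are finite sets $\mathcal Z\subset\mathcal X\subset\mathbb B$ and $\Theta\subset\mathbb R^d$ such that:*

1. *Every $\theta\in\Theta$ has $\|\theta\|\asymp S(\theta)\asymp S$ and $g(\theta)\lesssim N$.*
2. *Under every $\theta\in\Theta$, the best arm of $\mathcal Z$ has a logit gap of at least $3$.*
3. *Let $\delta<1/16$, and consider any adaptive algorithm that knows $\Theta$ and makes at most*
$$c\,N\,R(S,N)\log(1/\delta)$$
*pulls. For each task below, there is $\theta\in\Theta$ under which it fails with probability greater than $\delta$:*
   - *(i) return $\hat\theta$ with $\|\hat\theta-\theta\|_{\mathcal X}\le1$;*
   - *(ii) return the best arm of $\mathcal Z$;*
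   - *(iii) collect a set of pulls that has invertible Fisher information and satisfies (1) with $\gamma=\log(1/\delta)$.*

**Interpreting the lower bound.** The two ends of the range of $N$ give the two rows of the table.

**Example 1.** Take $N=S^2$, the smallest order that Proposition 1 allows. The oracle needs $O(S^2)$ pulls, while every algorithm needs $\Omega(S^{d/2})$. So no fixed power of the oracle cost bounds the online cost in all dimensions.

**Example 2.** Take $N=e^{S/6}$. The overhead is then of order $S^{(d-3)/2}$, which is already polynomial at $d=4$.

**Comparison to previous work.** Hiding one rewarding arm among many silent ones is the idea of Dong et al. (2019). Jun et al. (2021, Theorem 3) use it to prove a lower bound by a power of $\kappa_0^{-1}$. In their instances the dimension grows with $S$, and no comparison with the oracle is made. In fixed dimension, many hiding places are not enough. The few informative arms must also determine all $d$ coordinates of $\theta^*$ cheaply, since otherwise the oracle is slow too. The exponents in Theorem 1 come from balancing these two requirements.

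*Proof sketch of Theorem 1.* We place about $S^{(d-2)/2}$ arms on a paraboloid, at spacing $S^{-1/2}$. Under each parameter, one arm and its neighbors succeed with probability about $S/N$, and the probabilities decay geometrically away from them. These neighbors supply information $1/N$ per pull in all directions but one. The last direction comes either from an extra arm that reveals nothing about the location, or from a stack of paraboloids. The stack can have about $\log N/\sqrt S$ layers before the oracle cost rises. A learner learns nothing useful until its first success among these arms, which takes about $N/S$ pulls per location.

## 4. A Matching Online Burn-in

The quantities $g(\theta)$, $S(\theta)$ and $\|\hat\theta-\theta\|_{\mathcal X}$ are invariant under a linear change of coordinates. By John's theorem, we may therefore assume in this section and in Appendices D and E that
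$$\|v\|_{\mathcal X}\le\|v\|\le\sqrt d\,\|v\|_{\mathcal X}\quad\text{for all }v. \tag{3}$$

### 4.1 Algorithm

Let $\psi(z)=2\arcsin\sqrt{\mu(z)}$, so that $\psi'=\sqrt{\dot\mu}$, and set
$$D_x(\theta,\theta')=\big(\psi(x^\top\theta)-\psi(x^\top\theta')\big)^2.$$
About $1/D_x(\theta,\theta')$ pulls of $x$ distinguish $\theta$ from $\theta'$. For $S\ge2$ and $N\ge S^2$, define
$$\Theta(S,N)=\{\theta:\ S/2<S(\theta)\le S,\ \ g(\theta)\le N\}.$$

**Testing design.** The main step is to find a single allocation that tests a guess $\theta_0$ against all of $\Theta(S,N)$.

**Proposition 2.** *For every $\theta_0\in\mathbb R^d$, $S\ge2$ and $N\ge S^2$, there are nonnegative integers $(n_x)_{x\in\mathcal X}$ with*
$$\sum_xn_x\lesssim NR(S,N)\log^2S,\qquad |\operatorname{supp}n|\lesssim S^{d/2+1},$$
*such that $\max_xn_xD_x(\theta,\theta')\ge1$ whenever $\theta\in\Theta(S,N)$, $\|\theta'-\theta_0\|\le2$ and $\|\theta-\theta'\|\ge1/2$.*

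**Search.** Each test either locates $\theta^*$ or separates it from the guess by a hyperplane. We can thus use the center of gravity method (Levin, 1965; Newman, 1965).

> **Algorithm 1: Search$(S,N,\delta)$**
>
> Set $K=(\sqrt dS+1)\mathbb B$ and $r=\lceil3d\log(\sqrt dS+1)\rceil$. Repeat $r$ times:
>
> 1. Let $\theta_0$ be the centroid of $K$, and take $(n_x)$ from Proposition 2.
> 2. Set $m=\lceil36\log(2r(1+|\operatorname{supp}n|)/\delta)\rceil$. Pull each $x\in\operatorname{supp}n$ exactly $mn_x$ times. Let $\hat p_x$ be the mean of these rewards and $\hat\psi_x=2\arcsin\sqrt{\hat p_x}$.
> 3. Form the closed convex set $\mathcal C=\{\theta:|\psi(x^\top\theta)-\hat\psi_x|\le1/(3\sqrt{n_x})\text{ for all }x\in\operatorname{supp}n\}$.
> 4. If $\mathcal C$ is nonempty and has diameter at most $1$, return a point of $\mathcal C$.
> 5. Otherwise, if $\mathcal C$ is empty or meets $\theta_0+\mathbb B$, quit without an output.
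> 6. Otherwise, let $u$ be the unit vector from $\theta_0$ toward the nearest point of $\mathcal C$. Replace $K$ by $\{\theta\in K:u^\top(\theta-\theta_0)\ge0\}$.

**Unknown $S$ and $N$.** For integers $j\ge1$ and $i\ge2j$, let $\delta_{ij}=\delta/(4i^2j^2)$. By Proposition 2, Search$(2^j,2^i,\delta_{ij})$ always makes at most
$$T_{ij}=C\,2^iR(2^j,2^i)\,j^3\log(2^j/\delta_{ij})$$
pulls, where $C$ depends only on $d$. The full procedure, **CutBurnIn**, runs these searches in increasing order of $j^2T_{ij}$ and returns the first output.

**Theorem 2.** *Let $d\ge1$ and $\delta\in(0,1)$. For every finite spanning arm set and every $\theta^*$, with probability at least $1-\delta$, CutBurnIn returns $\hat\theta$ with $\|\hat\theta-\theta^*\|_{\mathcal X}\le1$ after*
$$O\big(g^*\,R(S,g^*)\,\log^5(S)\,\log(S/\delta)\big)$$
*pulls, where $S=S(\theta^*)$.*

**Tightness.** For $d\ge4$, Theorem 1 matches this bound in $g^*$, $S$ and $\delta$ simultaneously, up to powers of $\log S$. For $d\le3$, Proposition 1 matches it on every instance. Since $\log g^*\lesssim S$, the worst-case overhead is $\tilde\Theta(S^{\max\{d-3,0\}/2})$.

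**Pure exploration.** The elimination phase of RAGE-GLM uses the burn-in only through the guarantee $\|\hat\theta_0-\theta^*\|_{\mathcal X}\le1$. CutBurnIn can therefore replace that burn-in, and its cost replaces the additive $\kappa_0^{-1}$ term. Theorem 1(ii) shows that no algorithm can improve this term, as a function of $S$ and $g^*$, by more than powers of $\log S$. Indeed, on those instances the gaps are at least $3$, and the oracle design has $\|z-z'\|^2_{H(\lambda,\theta^*)^{-1}}\lesssim N$ for all $z,z'\in\mathcal Z$. The design quantities that govern the elimination phase are thus only of order $N$, up to the factor $\gamma$.

**Comparison to past work.** Faury et al. (2022) describe a forced-exploration warm-up whose length scales with the worst-case inverse variance. The closest work is the adaptive warm-up WAR of Mason et al. (2022), who also single out the benchmark $g^*$. They prove correctness, a guarantee in dimension one, and a guarantee that depends on the arm set. To our knowledge, the optimal overhead over arbitrary arm sets was not known. Our reduction from search to testing is in the spirit of the teaching dimension bounds of Hegedűs (1995).

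*Proof sketch of Proposition 2.* A basis of at most $d$ arms handles the directions that are informative under $\theta_0$. In the remaining directions, the oracle for $\theta$ must use arms that are nearly silent under $\theta_0$. Suppose the most rewarding of these succeeds with probability about $1/(N\eta^2)$ under $\theta$. Testing it costs $N\eta^2$ pulls. The condition $g(\theta)\le N$ then forces the nearly best arms to extend at least $\eta$ in every remaining direction. A convex body has room for only a few such wide caps, so expensive tests are few.

## 5. Future work

Our constants depend on $d$, and the sharp overhead when $d$ and $S$ grow together is not addressed here. We have not optimized the powers of $\log S$. In particular, we do not know whether a constant overhead is possible for $d\le3$. Finally, Theorem 2 concerns sample complexity only. Its testing design comes from a packing argument, and a practical way to compute it would be valuable.

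# Appendix

## A. Proof of Proposition 1

**Part 1.** Since $\dot\mu\le1/4$, equation (2) gives $g(\theta)\ge4$. Taking $v=\theta$ and using $z^2\dot\mu(z)\le1$ gives $g(\theta)\ge\|\theta\|_{\mathcal X}^2$. The Kiefer–Wolfowitz theorem provides $\lambda$ with $\max_x\|x\|^2_{A^{-1}}=d$ for $A=\sum_x\lambda_xxx^\top$. Since $H(\lambda,\theta)\succeq\frac14e^{-S(\theta)}A$, the upper bound follows.

**Part 2.** For every $\lambda$, the matrices $H(\lambda,\hat\theta)$ and $H(\lambda,\theta^*)$ agree within a factor $e$, so $g(\hat\theta)\le eg^*$. By Carathéodory's theorem, some optimal design $\hat\lambda$ for $\hat\theta$ has $O(1)$ support points. Pull each $x$ exactly $\lceil e\gamma g(\hat\theta)\hat\lambda_x\rceil$ times. Then $H_t(\theta^*)\succeq\gamma g(\hat\theta)H(\hat\lambda,\hat\theta)$, which implies (1).

**Part 3.** Truncate or pad the procedure to exactly $T$ pulls, and let $\lambda$ be its expected allocation under $\theta^*$. By (2), some $v$ has $\|v\|_{\mathcal X}=3$ and $v^\top H(\lambda,\theta^*)v\le9/g^*$. By the chain rule, the KL divergence between the histories under $\theta^*$ and $\theta^*+v$ is at most
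$$\tfrac12e^3T\,v^\top H(\lambda,\theta^*)v\lesssim T/g^*.$$
Consider the event of stopping by time $T$ with $\|\hat\theta-\theta^*\|_{\mathcal X}\le1$. Its probability is at least $1-2\delta$ under $\theta^*$ and at most $\delta$ under $\theta^*+v$. Hence the divergence is at least $(1-2\delta)\log(1/\delta)-\log2\ge\frac12\log(1/\delta)$. ∎

## B. Proof of Theorem 1

Let $L=\log(N/S)$, so that $\frac12\log N\le L\le S/6$.

**Step 1: The construction.** For $a,b\in[0,1]^{d-2}$, $u,w\in[1,e]$, and a number $\ell\in[L/2,L]$ chosen below, define
$$x(a,u)=\frac1u\Big(1,\ a,\ \|a\|^2+\frac{\ell u^2}S\Big),\qquad \theta(b,w)=-\frac S{2w}\Big(\|b\|^2+\frac{\ell w^2}S,\ -2b,\ 1\Big).$$
Then
$$x(a,u)^\top\theta(b,w)=-\ell\cosh\Big(\log\frac uw\Big)-\frac{S\|a-b\|^2}{2uw}. \tag{4}$$
Let $h=7/\sqrt S$ and $A=h\mathbb Z^{d-2}\cap[0,1]^{d-2}$. We take
$$\mathcal Z=\{x(a,u_i)\}_{a\in A,\,i},\qquad \Theta=\{\theta(b,w_j)\}_{b\in A,\,j},$$
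with heights $u_i,w_j$ defined as follows.

*Case I: $L\le4\sqrt S$.* Use the single height $u_0=w_0=1$, and set $\ell=L$. Let $\mathcal X=\mathcal Z\cup\{x_\circ\}$ with $x_\circ=e_d/S$. The logit of $x_\circ$ equals $-1/2$ under every $\theta\in\Theta$.

*Case II: $L>4\sqrt S$.* Let $\mathcal X=\mathcal Z$, $\sigma=\sqrt S/L<1/4$ and $J=\lfloor1/\sigma\rfloor$. As $\alpha$ goes from $0$ to $\sigma/2$, the ratio $\cosh(\sigma-\alpha)/\cosh\alpha$ goes from $\cosh\sigma$ to $1$. Moreover, $\cosh\sigma\ge1+\sigma^2/2\ge1+3/L$. Choose $\alpha$ where the ratio equals $1+3/L$, and put $\ell=L/\cosh\alpha$. Set
$$u_i=e^{\sigma i}\quad(0\le i\le J),\qquad w_j=e^{\sigma j+\alpha}\quad(0\le j<J).$$
The convex function $\chi(m)=\ell\cosh(\sigma m-\alpha)$ satisfies $\chi(0)=L$ and $\chi(-1)\ge\chi(1)=L+3$. Therefore $\chi(m)\ge L+3|m|$ for every integer $m$.

In both cases, (4) and $49/(2e^2)>3$ give
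$$x(a,u_i)^\top\theta(b,w_j)\le-L-3|i-j|-3\|a-b\|^2/h^2, \tag{5}$$
with equality at $(a,i)=(b,j)$. This proves property 2 and shows that distinct parameters have distinct best arms in $\mathcal Z$.

All arms have norm $O(1)$ and all parameters have norm $O(S)$. For each $b$, some $a\in A$ has $\|a-b\|\ge1/4$, so (4) gives $S(\theta)\gtrsim S$. Dividing the arms by a constant and multiplying the parameters by it puts $\mathcal X$ in $\mathbb B$. This changes neither the logits nor $g$, so we keep the present scaling.

**Step 2: The oracle cost.** Fix $\theta=\theta(b,w_j)$. Let $\lambda$ be uniform on the following $d$ arms:

- $x(b,u_j)$;
- $x(b\pm he_q,u_j)$ for $q=1,\dots,d-2$, with each sign chosen to stay in $A$;
- $x_\circ$ in Case I, or $x(b,u_{j+1})$ in Case II.

Apart from $x_\circ$, these arms have logits in $[-L-25,-L]$, and hence variances of order $S/N$. Suppose $v=(v_1,\bar v,v_d)$ satisfies $v^\top H(\lambda,\theta)v\le1/N$. Then the function
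$$f(a,u):=u\,x(a,u)^\top v=v_1+\bar v^\top a+v_d\big(\|a\|^2+\ell u^2/S\big)$$
is $O(S^{-1/2})$ at each of the listed pairs $(a,u)$.

In Case I, the arm $x_\circ$ gives $|v_d|\lesssim S/\sqrt N\le1$. In Case II,
$$f(b,u_{j+1})-f(b,u_j)=v_d\,\ell(u_{j+1}^2-u_j^2)/S.$$
The coefficient of $v_d$ has order $\ell\sigma/S\asymp S^{-1/2}$, so again $|v_d|\lesssim1$. Next,
$$f(b\pm he_q,u_j)-f(b,u_j)=\pm h\bar v_q+v_d(\pm2hb_q+h^2)$$
gives $|\bar v_q|\lesssim1$. Finally, the value $f(b,u_j)$ gives $|v_1|\lesssim1$. Thus $\lambda_{\min}(H(\lambda,\theta))\gtrsim1/N$, and so $g(\theta)\lesssim N$. This completes property 1.

**Step 3: The cost of searching.** In both cases $n:=|\Theta|\ge9$, and
$$ne^L\asymp S^{(d-2)/2}\Big(1+\frac{L}{\sqrt S}\Big)\frac NS\asymp NR(S,N).$$
By (5), $\sum_{\theta\in\Theta}e^{x^\top\theta}\lesssim e^{-L}$ for every $x\in\mathcal Z$.

Consider an algorithm with at most $T\le cNR(S,N)\log(1/\delta)$ pulls. Condition on its internal randomness and on the sequence of rewards that $x_\circ$ would produce. Their law does not depend on $\theta$. Let $x_1,x_2,\dots$ be the arms pulled along the path on which every pull in $\mathcal Z$ returns $0$. Define
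$$m_\theta=\sum_{s:\,x_s\in\mathcal Z}e^{x_s^\top\theta}.$$
Then $\sum_\theta m_\theta\lesssim Te^{-L}$. For small enough $c$, at least half of the parameters have $m_\theta\le\frac12\log(1/\delta)$. Under each of these, the path has probability
$$\prod_{s:\,x_s\in\mathcal Z}\big(1+e^{x_s^\top\theta}\big)^{-1}\ge e^{-m_\theta}\ge\sqrt\delta.$$

On this path, task (ii) is solved for at most one parameter. The same holds for task (i), because logits accurate to within $1$ identify a best arm with gap $3$.

Task (iii) fails on this path for all of these parameters. To see this, suppose a subset of the pulls has invertible information $H$ and satisfies (1). The leverages $\dot\mu(x_s^\top\theta)\|x_s\|^2_{H^{-1}}$ sum to $d$ over this subset. The copies of $x_\circ$ contribute at most $1$ in total. The other pulls contribute at most $m_\theta/\gamma\le1/2$. This contradicts $d\ge4$.

For each task, the failure probability averaged over $\Theta$ is therefore at least
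$$\Big(\frac12-\frac1n\Big)\sqrt\delta\ge\frac{\sqrt\delta}4>\delta.$$
Removing the conditioning proves property 3. ∎

## C. Covering Wide Caps

Let $P\subset\mathbb B$ be a polytope. Define
$$\Phi(\theta)=\max_{y\in P}y^\top\theta,\qquad \operatorname{Cap}(\theta)=\{y\in P:y^\top\theta\ge\Phi(\theta)-1\}.$$
A point $y\in P$ *serves* $\theta$ if $y^\top\theta\ge\Phi(\theta)-40$. A set of points serves a set of parameters if each parameter is served by one of the points.

Let $U$ be a subspace of dimension $k\ge1$, with orthogonal projection $\Pi$. For $\eta>0$, call $\theta$ *$\eta$-wide* if for every unit vector $v\in U$ some $y\in\operatorname{Cap}(\theta)$ has $|y^\top v|\ge\eta$.

**Lemma 1.** *Let $S\ge2$, $\Gamma\subset\sqrt dS\,\mathbb B$ and $M=\min\{1/\eta,\sqrt S\}$.*

*(a) $\Gamma$ is served by $O(S^{d/2})$ vertices of $P$.*

*(b) Let $\ell\ge1$. Suppose every $\theta\in\Gamma$ is $\eta$-wide and has $-\ell-1<\Phi(\theta)\le-\ell$. Suppose also that $\|(I-\Pi)(\theta-\theta')\|\le6$ for all $\theta,\theta'\in\Gamma$. Then $O(M^{k-1}\log S)$ vertices suffice.*

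*(c) If in addition $k=d\ge2$ and $\|\theta\|\ge S/4$ on $\Gamma$, then $O\big(\frac{\ell}{\eta S}M^{d-2}\log S\big)$ vertices suffice.*

Part (a) is the classical argument of Dudley (1974) and Bronshtein and Ivanov (1975). Parts (b) and (c) combine it with a count of caps by volume, in the spirit of Bárány and Larman (1988).

*Proof.* All three parts use the same packing argument. To each $\theta$ we attach at most $d$ points of $P$ and a compact region $W(\theta)$ of volume at least $V$, inside a common ball of radius $O(1)$. We show that if $W(\theta)$ meets $W(\theta')$, then a point attached to $\theta$ serves $\theta'$.

A maximal family of disjoint regions has $O(1/V)$ members, and their attached points serve all the parameters. If a convex combination serves $\theta'$, so does one of its components. By Carathéodory's theorem, each attached point can thus be replaced by at most $d+1$ vertices.

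Put $\beta=S^{-1/2}$. We use the implication
$$\|p+q/S\|\le2\beta\quad\Longrightarrow\quad p^\top q\le\tfrac S4\|p+q/S\|^2\le1. \tag{6}$$

**Part (a).** Attach a maximizer $y$ of $y^\top\theta$, and let $W(\theta)=y+\theta/S+\beta\mathbb B$. Then $V\asymp S^{-d/2}$. If two regions meet, (6) gives $(y-y')^\top(\theta-\theta')\le1$. Since $(y-y')^\top\theta\ge0$, it follows that $y^\top\theta'\ge\Phi(\theta')-1$.

**Part (b).** For each $\theta$, let $y_1$ maximize $\|\Pi y\|$ over $\operatorname{Cap}(\theta)$. If $\|\Pi y_1\|\le1/(dS)$ for some $\theta$, then $|y_1^\top(\theta-\theta')|\le8$ for all $\theta'\in\Gamma$, and this one point serves $\Gamma$. Otherwise, split $\Gamma$ into $O(\log S)$ classes, on each of which $\rho/2<\|\Pi y_1\|\le\rho$ for some $\rho\le1$. Fix one class.

For $i=2,\dots,k$, take a unit vector $v_i\in U$ orthogonal to $\Pi y_1,\dots,\Pi y_{i-1}$. Choose $y_i\in\operatorname{Cap}(\theta)$ with $|y_i^\top v_i|\ge\eta$. Then, within $U$,
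$$|\det(\Pi y_1,\dots,\Pi y_k)|\ge\rho\eta^{k-1}/2. \tag{7}$$
Attach $y_1,\dots,y_k$, and define the following region in $U$:
$$W(\theta)=\big\{s\Pi y/\rho:\ s\in[1,2],\ y\in\operatorname{conv}(y_1,\dots,y_k)\big\}+\Pi\theta/S+\beta(\mathbb B\cap U).$$
By (7), the first summand has $k$-volume $\gtrsim(\eta/\rho)^{k-1}\ge\eta^{k-1}$. It also contains a segment of length $1/2$, so $W(\theta)$ has volume $\gtrsim\beta^{k-1}$. Hence $V\gtrsim M^{-(k-1)}$.

If two regions meet, (6) gives $(sy-s'y')^\top\Pi(\theta-\theta')\le1$. The component orthogonal to $U$ contributes at most $4\cdot6$, so
$$s\,y^\top(\theta-\theta')+s'\,y'^\top(\theta'-\theta)\le25.$$
We have $y'^\top(\theta'-\theta)\ge\Phi(\theta')-1-\Phi(\theta)\ge-2$. Thus $y^\top(\theta-\theta')\le29$, and $y^\top\theta'\ge\Phi(\theta')-31$. One of the $y_i$ therefore serves $\theta'$.

**Part (c).** Here $\|y_1\|\ge\ell/\|\theta\|>1/(dS)$, so we can use the same classes. Choose the points $y_i$ as in (b), taking $v_2$ so that $\theta\in\operatorname{span}(y_1,v_2)$.

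Rescale them to $z_i=\ell y_i/|y_i^\top\theta|$. The scaling factors lie in $[\ell/(\ell+2),1]\subset[1/3,1]$. Every point $z$ of the simplex $F=\operatorname{conv}(z_1,\dots,z_d)$ satisfies
$$z^\top\theta=-\ell,\qquad z^\top\theta'\le-\frac{\ell^2}{\ell+2}\le-\ell+2\quad\text{for all }\theta'\in\Gamma. \tag{8}$$

The hyperplane containing $F$ is within distance $4\ell/S$ of the origin. So (7) gives
$$\operatorname{vol}_{d-1}(F)\gtrsim\rho\eta^{d-1}S/\ell.$$
We also need one long edge. Let $p=z_2-z_1$, and write $\theta=-\ell z_1/\|z_1\|^2+\tau v_2$. From $p^\top\theta=0$ we get $|\tau|\,|p^\top v_2|\le\ell\|p\|/\|z_1\|$. Since $\|\theta\|\le\ell/\|z_1\|+|\tau|$, this yields
$$\|\theta\|\,|p^\top v_2|\le2\ell\|p\|/\|z_1\|.$$
As $|p^\top v_2|\ge\eta/3$ and $\|z_1\|\ge\rho/6$, we conclude that $\|p\|\gtrsim\rho\eta S/\ell$.

Now define
$$W(\theta)=F/\rho+\{t\theta/S:t\in[1,2]\}+\beta\mathbb B.$$
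It contains a right prism of height at least $1/4$ whose base is a translate of $F/\rho+\beta(\mathbb B\cap\theta^\perp)$. The volume bound and the edge bound give
$$V\gtrsim\frac{\eta S}\ell\max\{\eta^{d-2},\beta^{d-2}\}=\frac{\eta S}{\ell}M^{-(d-2)}.$$

If two regions meet, (6) gives
$$t(z-z')^\top\theta+t'(z'-z)^\top\theta'\le1.$$
By (8), the first term is at least $-4$, so $z^\top\theta'\ge-\ell-5$. Some $z_i$ satisfies the same inequality. For this index,
$$y_i^\top\theta'\ge-(\ell+5)\frac{\ell+2}\ell\ge-\ell-17\ge\Phi(\theta')-17.$$
So $y_i$ serves $\theta'$. ∎

## D. Proof of Proposition 2

Replacing an arm by its negative changes none of $D_x$, $g$ and $\|\cdot\|_{\mathcal X}$. We may thus assume $x^\top\theta_0\le0$ for all arms.

Let $\Lambda=\log(dN)$. By (2) and (3), if $g(\theta)\le N$, then
$$\text{for every unit }v\text{, some arm has }\ \dot\mu(x^\top\theta)(x^\top v)^2\ge e^{-\Lambda}. \tag{9}$$
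Call an arm *dark* if $x^\top\theta_0\le-\Lambda-43$, and *bright* otherwise. Bright arms satisfy $N\dot\mu(x^\top\theta_0)\ge c_0:=e^{-43}/(4d)$.

**Step 1: The bright arms.** Consider the vectors $\sqrt{N\dot\mu(x^\top\theta_0)}\,x$ for bright $x$. Choose among them a basis of their span with maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. Let $Q$ be the sum of the outer products of the basis vectors, with $Q=0$ if there are none. Then
$$N\dot\mu(x^\top\theta_0)(x^\top v)^2\le d\,v^\top Qv\quad\text{for all bright }x\text{ and all }v. \tag{10}$$
Let $U$ be the span of the eigenvectors of $Q$ with eigenvalue less than $1/(e^3d^2)$. Write $k$ for its dimension and $\Pi$ for its projection.

Allocate $\lceil C_1N\rceil$ pulls to each basis arm, where $C_1$ is a large constant. Let $\theta,\theta'$ be as in the proposition, and put $\Delta=\theta-\theta'$. If some basis arm has $n_xD_x(\theta,\theta')\ge1$, we are done, so suppose none does.

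Since $\psi'=\sqrt{\dot\mu}$ and $\|\theta'-\theta_0\|\le2$,
$$D_x(\theta,\theta')\ge e^{-3}\dot\mu(x^\top\theta_0)\min\{1,(x^\top\Delta)^2\}.$$
If $C_1\ge e^3/c_0$, the minimum must equal $(x^\top\Delta)^2$ at every basis arm. Hence $\Delta^\top Q\Delta\le de^3/C_1$. For large enough $C_1$, the definition of $U$ and (10) then give
$$\|(I-\Pi)\Delta\|<1/2,\qquad |x^\top\Delta|\le1\quad\text{for all bright }x.$$
Since $\|\Delta\|\ge1/2$, we have $k\ge1$.

For bright $x$ we now have $|x^\top(\theta-\theta_0)|\le3$. So for every unit $v\in U$,
$$N\dot\mu(x^\top\theta)(x^\top v)^2\le e^3d\,v^\top Qv<1/d.$$
The arm provided by (9) must therefore be dark. Using $\dot\mu(z)\le e^z$, we have shown that $\|(I-\Pi)(\theta-\theta_0)\|\le3$ and that
$$\text{for every unit }v\in U\text{, some dark arm has }\ e^{x^\top\theta}(x^\top v)^2\ge e^{-\Lambda}. \tag{11}$$
Let $\Gamma$ be the set of all $\theta\in\Theta(S,N)$ with these two properties. It does not depend on $\theta'$. If $k=0$ or $\Gamma$ is empty, no further pulls are needed.

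**Step 2: The dark arms form wide caps.** Let $P$ be the convex hull of the dark arms, and use the notation of Appendix C. By (11), $\Phi\ge-\Lambda$ on $\Gamma$. Partition $\Gamma$ into
$$\Gamma_0=\{\theta\in\Gamma:\Phi(\theta)>-1\},\qquad\Gamma_\ell=\{\theta\in\Gamma:-\ell-1<\Phi(\theta)\le-\ell\},$$
for integers $1\le\ell\le\min\{\Lambda,S\}$.

We claim that for $\ell\ge1$, every $\theta\in\Gamma_\ell$ is $\eta_\ell$-wide, where
$$\eta_\ell=\tfrac14e^{(\ell-\Lambda)/2}.$$
Fix a unit $v\in U$, and let $x_0$ be a dark arm attaining $\Phi(\theta)$. If $|x_0^\top v|\ge\eta_\ell$, there is nothing to prove. Otherwise take $x$ from (11), and put $t=\Phi(\theta)-x^\top\theta\ge0$. Then $|x^\top v|\ge4\eta_\ell e^{t/2}$. The point $y=(x+tx_0)/(1+t)$ lies in $\operatorname{Cap}(\theta)$, and
$$|y^\top v|\ge\frac{4\eta_\ell e^{t/2}}{1+t}-\eta_\ell\ge\eta_\ell.$$
This proves the claim. These parameters also have $\|\theta\|_{\mathcal X}\ge1$, and hence $\|\theta\|\ge S(\theta)/2>S/4$.

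**Step 3: The allocation detects $\theta$.** For each $\ell\ge0$, let $Y_\ell$ be a smallest set of dark arms that serves $\Gamma_\ell$. Add $\lceil C_2e^\ell\rceil$ pulls to each arm in $Y_\ell$.

Suppose $x\in Y_\ell$ serves $\theta\in\Gamma_\ell$. Put $\phi=\min\{\Phi(\theta),0\}$, so that $\phi\ge\max\{-\Lambda,-\ell-1\}$. Then
$$x^\top\theta\ge\phi-40,\qquad x^\top\theta'\le-\Lambda-41\le\phi-41.$$
Integrating $\psi'$ over $[\phi-41,\phi-40]$ gives
$$D_x(\theta,\theta')\ge\tfrac14e^{\phi-41}\ge\tfrac14e^{-\ell-42}.$$
With $C_2=4e^{42}$, we obtain $n_xD_x(\theta,\theta')\ge1$.

**Step 4: The size of the allocation.** There are at most $S+1$ levels, so Lemma 1(a) gives the bound on the support. The basis arms cost $O(N)$ pulls. Level $0$ costs $O(S^{d/2})$, which is $O(NR(S,N))$ because $N\ge S^2$.

For $\ell\ge1$, let $M_\ell=\min\{1/\eta_\ell,\sqrt S\}\ge1$ and $\omega_\ell=\eta_\ell M_\ell=\min\{1,\eta_\ell\sqrt S\}$. The $\eta_\ell$ form a geometric sequence in $(0,1/4]$, so
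$$\sum_\ell\omega_\ell^2\le\sum_\ell\omega_\ell\lesssim\log S.$$
Since $e^\ell=16dN\eta_\ell^2$, level $\ell$ costs $O(N\eta_\ell^2|Y_\ell|)$ pulls. There are three cases.

- If $d\le3$, Lemma 1(b) gives $\eta_\ell^2|Y_\ell|\lesssim\omega_\ell^2\log S$.
- If $d\ge4$ and $k<d$, Lemma 1(b) gives
$$\eta_\ell^2|Y_\ell|\lesssim\eta_\ell^2M_\ell^{d-2}\log S\le\omega_\ell^2S^{(d-4)/2}\log S.$$
- If $k=d\ge4$, Lemma 1(c) gives
$$\eta_\ell^2|Y_\ell|\lesssim\frac\ell S\,\eta_\ell M_\ell^{d-2}\log S\le\omega_\ell\,\Lambda\,S^{(d-5)/2}\log S.$$

As $\Lambda\lesssim\log N$, summing over $\ell$ gives $O(NR(S,N)\log^2S)$ pulls in every case. ∎

## E. Proof of Theorem 2

**Step 1: Correctness.** Let $\hat p$ be the mean of $n$ independent $\mathsf{Bernoulli}(p)$ variables, and put $\zeta=\arcsin\sqrt{\hat p}-\arcsin\sqrt p$. By Jensen's inequality,
$$\mathsf{KL}(\hat p,p)\ge-2\log\Big(\sqrt{\hat pp}+\sqrt{(1-\hat p)(1-p)}\Big)=-2\log\cos\zeta\ge\zeta^2.$$
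The Chernoff bound then gives $2|\zeta|\le2\sqrt{\log(2/\delta')/n}$ with probability at least $1-\delta'$.

Apply this, conditionally on the past, to each arm in each round. By the choice of $m$, all the sets $\mathcal C$ formed in run $(i,j)$ contain $\theta^*$ with probability at least $1-\delta_{ij}$. Since $\sum_{i,j}\delta_{ij}<\delta$, with probability at least $1-\delta$ every set $\mathcal C$ ever formed contains $\theta^*$. We work on this event. By (3), any output then satisfies $\|\hat\theta-\theta^*\|_{\mathcal X}\le1$.

**Step 2: A run with $\theta^*\in\Theta(S,N)$ produces an output.** In any round, every $\theta'\in\mathcal C$ has $n_xD_x(\theta^*,\theta')\le4/9$ for all $x$. By Proposition 2,
$$\|\theta'-\theta^*\|<1/2\quad\text{for all }\theta'\in\mathcal C\cap(\theta_0+2\mathbb B). \tag{12}$$

Suppose $\mathcal C$ meets $\theta_0+\mathbb B$. Then (12) gives $\|\theta^*-\theta_0\|<3/2$. The sphere of radius $1/2$ about $\theta^*$ lies in $\theta_0+2\mathbb B$, so by (12) it misses $\mathcal C$. Since $\mathcal C$ is convex and contains $\theta^*$, it lies inside this sphere. The run therefore returns in line 4.

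In every other round that does not return, the run reaches line 6, and $u^\top(\theta^*-\theta_0)\ge1$. The ball $\theta^*+\mathbb B$ lies in the initial $K$, and it survives each such cut.

By Grünbaum's theorem (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $r$ cuts, $K$ would have smaller volume than $\mathbb B$, which is impossible. So the run returns an output.

**Step 3: The total cost.** Choose $j\ge1$ with $2^{j-1}<S(\theta^*)\le2^j$. Let $i\ge2j$ be the smallest such integer with $2^i\ge g^*$. Then $\theta^*\in\Theta(2^j,2^i)$. By Proposition 1, $2^i\le4g^*$ and $i\lesssim S(\theta^*)$.

By Step 2, the procedure stops no later than run $(i,j)$. Every run $(i',j')$ up to that point has $T_{i'j'}\le j^2T_{ij}/j'^2$. Since $T_{i'+1,j'}\ge2T_{i'j'}$, the total number of pulls is at most
$$\sum_{j'\ge1}\frac{2j^2T_{ij}}{j'^2}\le4j^2T_{ij}\lesssim g^*R(S,g^*)\log^5(S)\log(S/\delta),$$
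where $S=S(\theta^*)$. ∎
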